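# Nadaraya-Watson models for reinforcement learning with minimax bounds on regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothing is a classical way to model a continuous Markov decision process (MDP), but its regret guarantees lag behind those of Q-learning. In a Lipschitz MDP of dimension $d$, Q-learning has regret of order $K^{(d+1)/(d+2)}$ after $K$ episodes, whereas the bounds for smoothed models pay for the state dimension twice. Domingues et al. (2021a) left the cause of this gap open. We close the gap by treating the transition model as a Nadaraya-Watson classifier whose classes are cells of next states. A planner with decreasing value functions tests this classifier only on nested unions of classes. We bound the sampling errors of these tests at all query points together, at a cost that is additive in the number of classes. The resulting regret has the optimal exponent in every dimension. A matching lower bound shows that, for non-expansive dynamics and sufficiently many episodes, its dependence on the horizon and on both Lipschitz constants is also optimal up to logarithms. This improves on the model-free bounds as well.

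## 1 INTRODUCTION

A natural way to control an unknown continuous system is to estimate its dynamics by local averaging and then plan in the estimate (Ormoneit and Sen, 2002). This needs only a metric under which nearby state-action pairs behave alike. When the learner must collect its own data, the method is judged by its regret over $K$ episodes of length $H$.

Let $d$ be the dimension of the state-action space and $d_X$ that of the state space. Model-free Q-learning achieves regret $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ (Song and Sun, 2019; Sinclair et al., 2019). The exponent of $K$ is optimal already for bandits (Slivkins, 2014), but bandits do not determine the dependence on $H$.

Model-based guarantees are weaker. With bandwidth $\lambda$, the Kernel-UCBVI algorithm of Domingues et al. (2021a) has regret

$$\tilde O\big(HKL\lambda+H^2\sqrt{NK}+H^3NN_X\big).\tag{1}$$

Here $L$ is the Lipschitz constant of the optimal values, and $N\approx\lambda^{-d}$ and $N_X\approx\lambda^{-d_X}$ are covering numbers. The product $NN_X$ forces a large bandwidth and leads to their stated rate $H^3K^{2d/(2d+1)}$. They leave open whether the design or the analysis is responsible. Adaptive model-based discretization has a similar loss when $d_X>2$ (Sinclair et al., 2020, 2023).

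A related estimation problem arises in classification. Murali, Rojas and Baumann (2026) apply the Nadaraya-Watson (NW) estimator to class indicators. Using a noiseless *virtual estimate*, they split its error into a Lipschitz bias and a sampling error governed by the local kernel mass. They also suggest that ordinal structure might tighten such bounds.

A smoothed transition model is such a classifier, with $N_X$ classes and $N$ query points. The product in (1) is the price of controlling every union of classes separately at every query point. We show that a planner with decreasing value functions supplies the ordinal structure that removes this price.

**Contributions.** We study optimistic value iteration in an NW model, with a running minimum over episodes and a variance-dependent bonus. Our results are:

- A joint bound on the sampling error of the NW classifier over nested unions of classes. It allows adaptively collected data and a data-dependent order of the classes (Lemma 3).
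- A regret bound in which $NN_X$ is replaced by $N$. It yields the exponent $(d+1)/(d+2)$ for every state dimension (Theorem 1, Corollary 1).
- A localized variant with the same guarantee and only one backup per step.
- A matching lower bound, which determines the minimax dependence on the horizon and the Lipschitz constants for non-expansive dynamics (Theorem 2).

**Table 1:** Regret for step-dependent dynamics. *The last column is the leading sampling term at a fixed resolution.*

| Method | Model-based | Exponent of $K$ | Sampling term |
|---|---|---|---|
| Kernel-UCBVI, tuned using (1) | yes | $1-1/(d+\max\{d_X+1,2\})$ | $\sqrt{H^4NK}$ |
| AdaMB (Sinclair et al., 2023) | yes | $1-1/(d+\max\{d_X,2\})$ | not applicable |
| Q-learning (Song and Sun, 2019) | no | $1-1/(d+2)$ | $\sqrt{H^5NK}$ |
| **This paper** | yes | $1-1/(d+2)$ | at most $\sqrt{H^3NK}$ |

## 2 PROBLEM SETTING

The state space $(\mathcal X,\rho_X)$ and the action space $(\mathcal A,\rho_A)$ are compact metric spaces. We give $\mathcal Z=\mathcal X\times\mathcal A$ the metric $\rho=\rho_X+\rho_A$. There are $K$ episodes of $H\ge2$ steps, and $T=HK$.

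Episode $k$ starts at an arbitrary state $x_1^k$. At step $h$ the learner chooses an action, forming the pair $z_h^k=(x_h^k,a_h^k)$. It observes a reward in $[0,1]$ and a next state $x_{h+1}^k$. Their joint law given the past depends only on $(h,z_h^k)$. The reward has mean $r_h(z_h^k)$ and the next state has law $P_h(\cdot\mid z_h^k)$. We write $P_hf(z)=\int f\,dP_h(\cdot\mid z)$.

The optimal values satisfy $V^*_{H+1}=0$, $Q_h^*=r_h+P_hV_{h+1}^*$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. If episode $k$ uses the policy $\pi_k$, with value $V_1^{\pi_k}$, the regret is

$$\mathrm{Reg}=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big).$$

**Smoothness.** We use the condition of Domingues et al. (2021a), in which $W_1$ is the 1-Wasserstein distance.

**Assumption 1.** *For known $\alpha\ge1$ and $\gamma\ge0$, and all $h,z,z'$,*

$$|r_h(z)-r_h(z')|\le\alpha\rho(z,z'),\qquad W_1\big(P_h(\cdot\mid z),P_h(\cdot\mid z')\big)\le\gamma\rho(z,z').$$

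We call the dynamics *non-expansive* if $\gamma\le1$. Define

$$G=\sum_{i=0}^{H-1}\gamma^i,\qquad L_h=\alpha\sum_{i=0}^{H-h}\gamma^i,\qquad L=L_1=\alpha G.$$

Thus $L_{H+1}=0$ and $L_h=\alpha+\gamma L_{h+1}\le L$. We also set

$$\Phi=\max\Big\{1,\ \max_h\big(\max V_h^*-\min V_h^*\big)\Big\}\le H.$$

The learner does not know $\Phi$.

**Dimension.** The next assumption is used only to turn the regret bound into a rate.

**Assumption 2.** *For some $C_0\ge1$, the diameter of $\mathcal X$ is at most $C_0$, and $\mathcal Z$ can be covered by at most $C_0\lambda^{-d}$ balls of radius $\lambda$ for each $\lambda\in(0,1]$.*

The notation $\tilde O$ hides logarithms and constants depending on $d$ and $C_0$.

**Pooling of measurements.** We treat two settings together. In the *step-dependent* setting, $J=H$ and $I(h)=\{h\}$. In the *stationary* setting, all steps are known to share one law, and we put $J=1$ and $I(h)=\{1,\dots,H\}$. So the steps form $J$ pools, and $I(h)$ is the pool of step $h$.

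Visits $t=(k,h)$ are ordered in time. Visit $t$ has pair $z_t$, reward $R_t$ and next state $x_t^+$. The history up to and including $z_t$ is $\mathcal F_t$. Before episode $k$, the data for step $h$ are indexed by

$$\mathcal T_h^k=\{(s,i):s<k,\ i\in I(h)\}.$$

## 3 LEARNERS

Section 3.1 defines the learner, Section 3.2 bounds its regret, and Section 3.3 reduces its planning cost. The longer proofs are in the appendices.

### 3.1 Nadaraya-Watson value iteration

We evaluate the estimator on a set $\mathcal C\subset\mathcal Z$ of $N$ *anchors*, using measurable weights $w_c:\mathcal Z\to[0,1]$ and a bandwidth $\lambda\ge0$.

**Assumption 3.** *There is $B\ge1$ such that, for every $z$: (i) $w_c(z)=0$ if $\rho(z,c)>\lambda$; (ii) some anchor $c(z)$ has $w_{c(z)}(z)\ge1/2$; (iii) $\sum_cw_c(z)\le B$.*

The user chooses the weights. Under Assumption 2, both of the following choices have $N=O(\lambda^{-d})$.

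- *Radial kernels.* Take a maximal set of anchors with pairwise distances above $\lambda/2$. Let $w_c(z)=\varphi(\rho(z,c)/\lambda)$, where $\varphi$ is the boxcar, Epanechnikov or truncated Gaussian profile with $\varphi(0)=1$. In a $d$-dimensional normed space, comparing volumes gives $B\le5^d$.
- *Partitions.* Take the centres of a $\lambda$-cover and give weight one to a single nearest anchor. Then $B=1$ in every metric space.

Fix $k,h,c$. The local mass and the NW average of a sequence $(Y_t)$ are

$$\kappa=\kappa_h^k(c)=\sum_{t\in\mathcal T_h^k}w_c(z_t),\qquad \hat{\mathbb E}[Y]=\frac1\kappa\sum_{t\in\mathcal T_h^k}w_c(z_t)Y_t.$$

Let $\hat\sigma[Y]=(\hat{\mathbb E}[Y^2]-\hat{\mathbb E}[Y]^2)^{1/2}$. The transition model is $\hat P_h^kf(c)=\hat{\mathbb E}[f(x^+)]$. For $f=\mathbf 1_E$, this is the NW estimate of the probability of the class "the next state lies in $E$".

Fix $\delta\in(0,1)$ and put $\ell=\log(8NT^2/\delta)$. Given $V_{h+1}^k$, the optimistic *backup* at $c$ is

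$$U_h^k(c)=\hat{\mathbb E}\big[R+V_{h+1}^k(x^+)\big]+2L\lambda+6\,\hat\sigma\big[R+V_{h+1}^k(x^+)\big]\sqrt{\frac\ell\kappa}+\frac{45H\ell}\kappa,\tag{2}$$

with $U_h^k(c)=\infty$ if $\kappa=0$.

The *regular* learner starts from $Q_h^0\equiv H-h+1$. Before episode $k$ it sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,

$$Q_h^k(z)=\min\Big\{Q_h^{k-1}(z),\ \min_{c\in\mathcal C}\big[U_h^k(c)+L_h\rho(z,c)\big]\Big\},\qquad V_h^k=\max_aQ_h^k(\cdot,a).\tag{3}$$

It then acts greedily with respect to $Q_h^k$, breaking ties measurably. We write $c_h^k=c(z_h^k)$.

This learner differs from Kernel-UCBVI mainly in its fixed anchors, its variance-dependent bonus and its running minimum. The last two already appear in the finite-state algorithm of Azar et al. (2017). The new ingredient is the analysis of the running minimum.

### 3.2 Deriving bounds on the regret

Following Murali et al. (2026), we introduce the virtual estimate obtained by replacing each observation with its conditional mean:

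$$\bar P_h^kf(c)=\frac1\kappa\sum_{t\in\mathcal T_h^k}w_c(z_t)P_hf(z_t).$$

For $z$ near $c$, the model error splits as

$$\hat P_h^kf(c)-P_hf(z)=\underbrace{\bar P_h^kf(c)-P_hf(z)}_{\text{bias}}+\underbrace{\hat P_h^kf(c)-\bar P_h^kf(c)}_{\text{sampling error}}.$$

Assumptions 1 and 3 are in force throughout this section.

#### 3.2.1 Bias

**Lemma 1.** *The functions $Q_h^*,V_h^*,Q_h^k,V_h^k$ are $L_h$-Lipschitz. If $f$ is $M$-Lipschitz, $\kappa>0$ and $\rho(z,c)\le\lambda$, then*

$$|\bar P_h^kf(c)-P_hf(z)|\le2\gamma M\lambda.$$

This bound is deterministic, so $f$ may depend on the data.

#### 3.2.2 Sampling error

We first treat the fixed target $V_{h+1}^*$. Let $v_h(z)$ be the variance of $V_{h+1}^*$ under $P_h(\cdot\mid z)$.

**Lemma 2.** *With probability at least $1-3\delta/8$, the following holds for all $k,h,c$ with $\kappa>0$ and all $z$ with $\rho(z,c)\le\lambda$. For $Y_t=R_t+V_{h+1}^*(x_t^+)$ and $s=\sqrt{\ell/\kappa}$,*

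$$|\hat{\mathbb E}[Y]-Q_h^*(c)|\le2L\lambda+6\hat\sigma[Y]s+36Hs^2,\tag{4}$$

$$\hat\sigma[Y]s\le2L\lambda+2s\sqrt{1+v_h(z)}+9Hs^2.\tag{5}$$

Inequality (4) is a variance-sensitive form of the NW confidence interval. It suffices for optimism. To bound the regret, we must also apply the model to $V_{h+1}^k-V_{h+1}^*$, which depends on the same data. This is the step that produces $NN_X$ in (1).

The state components of the anchors form a $\lambda$-cover of $\mathcal X$. We can therefore fix a partition of $\mathcal X$ into at most $N$ Borel *classes* of diameter at most $2\lambda$. A *chain* is a sequence $E_1\supseteq\dots\supseteq E_K$ of unions of classes. Put $q=1+1/H$ and

$$D_h(c,k,f)=\sum_{t\in\mathcal T_h^k}w_c(z_t)\big[f(x_t^+)-qP_hf(z_t)\big].$$

When $\kappa>0$, this equals $\kappa\,(\hat P_h^kf(c)-q\bar P_h^kf(c))$. Note that $D_h(c,1,f)=0$.

**Lemma 3.** *With probability at least $1-\delta/8$, for every $h$ and every chain,*

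$$\sum_{c\in\mathcal C}\ \max_{1\le k\le K}D_h(c,k,\mathbf 1_{E_k})\le3BHN\ell.$$

A separate union bound at each anchor would cost $\tilde O(HN_X)$ per anchor. Here all anchors share one chain, and a chain is described by the time at which each class leaves it. That description is paid for only once.

The superlevel sets of a decreasing sequence of functions form a chain, so Lemma 3 extends to value functions. Call a visit $(k,h)$ *early* if fewer than $H/J$ visits $t\in\mathcal T_h^k$ have $c(z_t)=c_h^k$. Call it *late* otherwise.

**Lemma 4.** *On the event of Lemma 3, for every $h$ and all $2L_{h+1}$-Lipschitz functions $H\ge f_1\ge\dots\ge f_K\ge0$,*

$$\sum_{k:(k,h)\text{ late}}\hat P_h^kf_k(c_h^k)\le q\sum_{k=1}^KP_hf_k(z_h^k)+12KL\lambda+12BH^2N\ell^2.$$

The functions may depend on the entire data set. No single estimated transition law is required to be accurate.

#### 3.2.3 Combined bounds

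**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 3, with probability at least $1-\delta$,*

$$\mathrm{Reg}\le C\Big(L\lambda T+\ell\sqrt{JN\Phi T}+BH^3N\ell^2\Big).$$

*This holds for the regular learner and for the localized learner of Section 3.3.*

The resulting rate is

$$\Psi=(J\alpha^d)^{\frac1{d+2}}\,(GT)^{\frac{d+1}{d+2}}.$$

**Corollary 1.** *Suppose also that Assumption 2 holds. Take $\lambda=(J/(\alpha^2GT))^{1/(d+2)}$ and weights with $N=O(\lambda^{-d})$ and $B=O(1)$. With probability at least $1-\delta$,*

$$\mathrm{Reg}=\tilde O\Big(\Psi+H^3(\alpha^2GT/J)^{\frac d{d+2}}\Big).$$

*In particular, $\mathrm{Reg}=\tilde O(\Psi)$ whenever*

$$GT\ge\alpha^dH^{3d+6}J^{-(d+1)}.\tag{6}$$

*Proof.* Appendix A.2 shows that $\Phi\le eG\lceil\log(e\alpha C_0)\rceil$. The chosen bandwidth is at most one and satisfies $L\lambda T=\sqrt{J\lambda^{-d}GT}=\Psi$. Substitute these into Theorem 1. Finally, $H^3\lambda^{-d}\le\Psi$ is equivalent to $H^3\alpha\lambda\le J$, which is (6). ∎

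**Remark 1.** For $J=H$ and $\gamma=1$, condition (6) is exactly $\Psi\le K$. It says that the target regret is at most one per episode, out of a possible $H$.

**Remark 2.** For a finite MDP with $S$ states and $A$ actions, use discrete metrics, $\lambda=0$ and all pairs as anchors. In the stationary setting, Theorem 1 gives $\tilde O(\sqrt{H^2SAK}+H^3SA)$. The lower-order terms of Azar et al. (2017) and Zhang et al. (2021) are proportional to $S^2A$.

### 3.3 Computational efficiency improvements

The regular learner computes $HN$ backups per episode. The *localized* learner computes only $H$, using the one-step planning of Efroni et al. (2019). It starts from $Q_h^1\equiv H-h+1$ and acts greedily with respect to $Q_h^k$. After episode $k$, it updates each step at the visited anchor only:

$$Q_h^{k+1}(z)=\min\big\{Q_h^k(z),\ U_h^k(c_h^k)+L_h\rho(z,c_h^k)\big\}.\tag{7}$$

Here $U_h^k$ is still given by (2), with $V_h^k=\max_aQ_h^k(\cdot,a)$ and $V_{H+1}^k=0$. The change adds $O(H^2N)$ to the regret bound, which the last term of Theorem 1 absorbs. Both learners assume exact maximization over actions.

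## 4 OPTIMALITY

Fix integers $d_X,d_A\ge0$ with $d=d_X+d_A\ge1$. Let $\mathcal X=[0,1]^{d_X}\times\{0,1\}$, with

$$\rho_X\big((y,u),(y',u')\big)=\|y-y'\|_\infty+|u-u'|/\alpha.$$

Let $\mathcal A=[0,1]^{d_A}$ with the maximum norm, or $\mathcal A=\{0,1\}$ if $d_A=0$. Assumption 2 holds with $C_0$ depending only on $d$.

**Theorem 2.** *Let $\alpha\ge1$, $0\le\gamma\le1$, $J\in\{1,H\}$ and $T\ge J\alpha^dG^{d+1}$. For every learner, there is an MDP on these spaces, with independent and identically distributed initial states, that satisfies Assumption 1 and has*

$$\mathbb E[\mathrm{Reg}]\ge\Psi/432.$$

*The MDP is stationary if $J=1$.*

For $\gamma\le1$, condition (6) implies the condition of Theorem 2, because $JG\le H^2$. Taking $\delta=1/T$ in Corollary 1 shows that **the minimax expected regret is $\tilde\Theta(\Psi)$ whenever $\gamma\le1$ and (6) holds**. Table 2 lists the main cases.

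**Table 2:** The factor multiplying $\alpha^{d/(d+2)}K^{(d+1)/(d+2)}$ in the minimax regret. *Entries hold up to logarithms, under (6).*

| | Fixed $\gamma<1$ | $\gamma=1$ |
|---|---|---|
| Step-dependent | $H$ | $H^{2-1/(d+2)}$ |
| Stationary | $H^{1-1/(d+2)}$ | $H^{2-2/(d+2)}$ |

For comparison, at $\alpha=\gamma=1$, the Q-learning bound $\sqrt{H^5NK}+L\lambda T$ gives the factor $H^{2+1/(d+2)}$ even after its resolution is optimized.

## 5 RELATED WORK

**Kernel-smoothed models.** Ormoneit and Sen (2002) introduced kernel-based reinforcement learning. The closest work to ours is Domingues et al. (2021a). They already use self-normalized bounds for kernel weights, Lipschitz interpolation and a greedy variant. Long et al. (2026) revisit kernel smoothing for contractive dynamics. We have not compared their bound with ours term by term, but Theorem 2 applies to every learner in that regime. Murali et al. (2026) study classification from independent data. Our transition model resembles their classifier. We take the error decomposition from them, and prove the inequalities we need directly.

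**Other approaches to continuous spaces.** The model-free results above build on Jin et al. (2018). Cao and Krishnamurthy (2020) and Sinclair et al. (2023) refine them using the zooming dimension, which can be smaller than $d$. Our bounds are worst-case. Hu and Simchi-Levi (2026) determine minimax rates under Sobolev conditions on transition densities. Assumption 1 requires no density and permits deterministic motion.

**Lower-order terms in finite MDPs.** Ménard et al. (2021) and Li et al. (2021) obtain lower-order terms linear in $SA$ with model-free methods. Zhang et al. (2024) remove the lower-order term altogether for a model-based method, so their bound is stronger than ours for finite step-dependent MDPs. The idea of bounding errors jointly over state-action pairs appears in their work. They count profiles of visit numbers, and use identically distributed samples at each pair and independence across steps. Smoothing destroys the first property and pooling destroys the second. Counting chains needs neither.

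Our optimism argument adapts the monotonicity idea of Zhang et al. (2021), and our use of total variance follows Azar et al. (2017). The lower bound combines the two-state chain of Jaksch et al. (2010), Lipschitz bumps as in Slivkins (2014), and the testing argument of Auer et al. (2002). Domingues et al. (2021b) give the corresponding finite-state lower bounds.

## 6 CONCLUSIONS

Optimistic planning in a Nadaraya-Watson model attains the optimal regret exponent in Lipschitz MDPs of every dimension. The earlier gap to Q-learning is therefore not a limitation of kernel-smoothed models. For non-expansive dynamics and under (6), the same learner is minimax optimal up to logarithms in the horizon and both Lipschitz constants.

**Future work.** Our proof needs decreasing value functions, so it does not cover Kernel-UCBVI without modification. We have not determined the optimal dependence on $H$ when $\gamma>1$ or when (6) fails. It would also be useful to combine Lemma 3 with local bandwidths, to obtain rates in the zooming dimension.

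## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML.*
- Cao, T. and Krishnamurthy, A. (2020). Provably adaptive reinforcement learning in metric spaces. *NeurIPS.*
- Domingues, O. D., Ménard, P., Pirotta, M., Kaufmann, E., and Valko, M. (2021a). Kernel-based reinforcement learning: A finite-time analysis. *ICML.*
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021b). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT.*
- Efroni, Y., Merlis, N., Ghavamzadeh, M., and Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS.*
- Hu, H. and Simchi-Levi, D. (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
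- Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR.*
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. (2018). Is Q-learning provably efficient? *NeurIPS.*
- Li, G., Shi, L., Chen, Y., Gu, Y., and Chi, Y. (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *NeurIPS.*
- Long, K., Li, Y., and Wu, X. (2026). Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218.
- Ménard, P., Domingues, O. D., Shang, X., and Valko, M. (2021). UCB momentum Q-learning: Correcting the bias without forgetting. *ICML.*
- Murali, S., Rojas, C. R., and Baumann, D. (2026). Computationally lightweight classifiers with frequentist bounds on predictions. *AISTATS.* arXiv:2603.22128.
- Ormoneit, D. and Sen, Ś. (2002). Kernel-based reinforcement learning. *Machine Learning.*
- Sinclair, S. R., Banerjee, S., and Yu, C. L. (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. *Proc. ACM Meas. Anal. Comput. Syst.*
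- Sinclair, S. R., Wang, T., Jain, G., Banerjee, S., and Yu, C. L. (2020). Adaptive discretization for model-based reinforcement learning. *NeurIPS.*
- Sinclair, S. R., Banerjee, S., and Yu, C. L. (2023). Adaptive discretization in online reinforcement learning. *Operations Research.*
- Slivkins, A. (2014). Contextual bandits with similarity information. *JMLR.*
- Song, Z. and Sun, W. (2019). Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475.
- Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT.*
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. *COLT.*

## A BOUNDS ON THE BIAS

### A.1 Proof of Lemma 1

If $f$ is $M$-Lipschitz, then $P_hf$ is $\gamma M$-Lipschitz by Assumption 1. Maximizing over actions preserves a Lipschitz constant. Backward induction with $L_h=\alpha+\gamma L_{h+1}$ proves the claim for $Q_h^*$ and $V_h^*$. By (3) or (7), $Q_h^k$ is a minimum of $L_h$-Lipschitz functions, which proves it for $Q_h^k$ and $V_h^k$.

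Every visit with $w_c(z_t)>0$ has $\rho(z_t,z)\le2\lambda$. Hence $|P_hf(z_t)-P_hf(z)|\le2\gamma M\lambda$, and averaging gives the bias bound. ∎

### A.2 The range of the optimal values

We show that $\Phi\le eGn$, where $n=\lceil\log(e\alpha C_0)\rceil$. If $\gamma>1$, this follows from $\Phi\le H\le G$. Suppose that $\gamma\le1$, and define the concave nondecreasing functions

$$\omega_h(b)=\sum_{i=0}^{H-h}\min\{1,\alpha\gamma^ib\}.$$

We claim that $|V_h^*(x)-V_h^*(x')|\le\omega_h(\rho_X(x,x'))$. This is trivial at $H+1$. Assume it at $h+1$, and play the same action from two states at distance $b$. The mean rewards differ by at most $\min\{1,\alpha b\}$. An optimal coupling and Jensen's inequality show that the expected next values differ by at most $\omega_{h+1}(\gamma b)$. These two bounds sum to $\omega_h(b)$, which proves the claim.

Since $\omega_1(C_0)\ge1$ and $\min\{1,y\}\le y^{1/n}$,

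$$\Phi\le\omega_1(C_0)\le(\alpha C_0)^{1/n}\sum_{i=0}^{H-1}\gamma^{\lfloor i/n\rfloor}\le enG.\qquad∎$$

## B BOUNDS ON THE SAMPLING ERROR

### B.1 Two standard tools

**Lemma 5.** *Let $(\mathcal G_i)$ be a filtration, let $X_i\in[0,M]$ be $\mathcal G_{i+1}$-measurable for $i\le n$, and put $\mu_i=\mathbb E[X_i\mid\mathcal G_i]$. For $\theta\in(0,1]$ and $u>0$, each of the following holds with probability at least $1-e^{-u}$:*

$$\text{(a)}\ \sum X_i\le(1+\theta)\sum\mu_i+\frac{Mu}\theta,\qquad\text{(b)}\ \sum\mu_i\le(1+\theta)\sum X_i+\frac{2Mu}\theta.$$

*Proof.* Rescale so that $M=1$. For $x\in[0,1]$, convexity gives $e^{\theta x}\le1+\theta(1+\theta)x$ and $e^{-\theta x}\le1-\theta x/(1+\theta)$. By iterated conditioning, both

$$\exp\sum\big(\theta X_i-\theta(1+\theta)\mu_i\big)\quad\text{and}\quad\exp\sum\Big(\frac{\theta\mu_i}{1+\theta}-\theta X_i\Big)$$

have expectation at most one. Apply Markov's inequality. ∎

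**Lemma 6.** *There are at most $2HN$ early visits. For each pool $I$ and anchor $c$,*

$$\sum_{(k,h)\text{ late}:\ h\in I,\ c_h^k=c}\frac1{\kappa_h^k(c)}\le4\ell.$$

*Proof.* Put $p=H/J$, and list the visits with $h\in I$ and $c_h^k=c$ in time order. An episode contributes at most $p$ of them. So the $i$th is preceded by $n\ge i-p$ such visits from earlier episodes.

If it is early, then $n<p$, so $i<2p$. This gives at most $2pJN=2HN$ early visits in total. If it is late, then $n\ge\max\{p,i-p\}\ge i/2$, and Assumption 3(ii) gives $\kappa\ge i/4$. Finally, $\sum_{i\le T}1/i\le\log(eT)\le\ell$. ∎

### B.2 Proof of Lemma 2

Fix $k,h,c$. For $t\in\mathcal T_h^k$, let $w_t=w_c(z_t)$ and $\xi_t=Y_t-Q_h^*(z_t)$. All steps in $I(h)$ share one law, so $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Also $|\xi_t|\le H$. Put $\Sigma=\sum w_t\xi_t^2\le TH^2$.

Whenever $w_t>0$, Lemma 1 gives $|Q_h^*(z_t)-Q_h^*(c)|\le L\lambda$. Since $\hat\sigma$ is a seminorm,

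$$|\hat{\mathbb E}[Y]-Q_h^*(c)|\le L\lambda+|\hat{\mathbb E}[\xi]|,\qquad|\hat\sigma[Y]-\hat\sigma[\xi]|\le L\lambda.\tag{8}$$

*Proof of (4).* We use $e^{x-x^2}\le1+x$ for $|x|\le1/2$, together with $w_t^2\le w_t$. For $|\eta|\le1/(2H)$, they give $\mathbb E\exp(\eta\sum w_t\xi_t-\eta^2\Sigma)\le1$. Hence, outside an event of probability $2Te^{-\ell}$,

$$\Big|\sum w_t\xi_t\Big|\le\eta\Sigma+\ell/\eta\qquad\text{for all }\eta\in\{2^{-j}/H:1\le j\le T\}.$$

Let $\eta_*=\sqrt{\ell/\Sigma}\ge1/(H\sqrt T)$. If $\eta_*\ge1/(2H)$, choose $\eta=1/(2H)$. Otherwise choose a grid value in $(\eta_*/2,\eta_*]$. In both cases the right side is at most $3\sqrt{\ell\Sigma}+2H\ell$. Dividing by $\kappa$ gives

$$|\hat{\mathbb E}[\xi]|\le3s\sqrt{\hat{\mathbb E}[\xi^2]}+2Hs^2\le3s\big(\hat\sigma[\xi]+|\hat{\mathbb E}[\xi]|\big)+2Hs^2.$$

If $s\le1/6$, this implies $|\hat{\mathbb E}[\xi]|\le6s\hat\sigma[\xi]+4Hs^2$, and (8) gives (4). If $s>1/6$, then (4) holds because its left side is at most $H$.

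*Proof of (5).* A reward has variance at most $1/4$, so $\mathbb E[\xi_t^2\mid\mathcal F_t]\le\frac12+2v_h(z_t)$. Both $P_h[(V_{h+1}^*)^2]$ and $(P_hV_{h+1}^*)^2$ are $2HL$-Lipschitz. Thus $v_h(z_t)\le v_h(z)+8HL\lambda$ whenever $w_t>0$.

Apply Lemma 5(a) to $w_t\xi_t^2$ with $\theta=1$. Outside an event of probability $e^{-\ell}$ that does not depend on $z$,

$$\hat{\mathbb E}[\xi^2]\le1+4v_h(z)+32HL\lambda+H^2s^2.$$

For $s\le1$, (8) then gives

$$\hat\sigma[Y]s\le L\lambda+2s\sqrt{1+v_h(z)}+s\sqrt{32HL\lambda}+Hs^2.$$

Since $s\sqrt{32HL\lambda}\le L\lambda+8Hs^2$, this proves (5). For $s>1$, we simply use $\hat\sigma[Y]s\le Hs^2$.

There are $NT$ triples $(k,h,c)$. The total failure probability is at most $NT(2T+1)e^{-\ell}\le3\delta/8$. ∎

### B.3 Proof of Lemma 3

Fix $h$, a deterministic chain $(E_k)$, and a deterministic time $\tau_c\in\{1,\dots,K\}$ for each anchor. For each visit $t$, define

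$$X_t=\sum_{c\in\mathcal C}\mathbf 1\{t\in\mathcal T_h^{\tau_c}\}\,w_c(z_t)\,\mathbf 1\{x_t^+\in E_{\tau_c}\}.$$

Assumption 3(iii) gives $0\le X_t\le B$. The weights are $\mathcal F_t$-measurable, so

$$\sum_t\big(X_t-q\,\mathbb E[X_t\mid\mathcal F_t]\big)=\sum_cD_h(c,\tau_c,\mathbf 1_{E_{\tau_c}}).$$

By Lemma 5(a) with $\theta=1/H$ and $u=3N\ell$, this sum exceeds $3BHN\ell$ with probability at most $e^{-3N\ell}$.

A chain is determined by recording, for each class, how many of the sets contain it. There are thus at most $(K+1)^N$ chains. There are $K^N$ choices of $(\tau_c)$, and so at most $e^{2N\ell}$ combinations. A union bound over these and over $h$ has failure probability at most $He^{-N\ell}\le\delta/8$.

On the remaining event the bound holds for all choices at once. Given any chain, let each $\tau_c$ maximize $D_h(c,k,\mathbf 1_{E_k})$ over $k$. ∎

### B.4 Proof of Lemma 4

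Let $\phi_k(x)$ be the infimum of $f_k$ over the class containing $x$. Then $\phi_k$ is constant on classes, is nonincreasing in $k$, and satisfies

$$0\le\phi_k\le f_k\le\phi_k+4L\lambda.$$

For each $b\in[0,H]$, the sets $\{\phi_k>b\}$ form a chain. Moreover, $\phi_k=\int_0^H\mathbf 1\{\phi_k>b\}\,db$, and $D_h$ is linear in its last argument. Lemma 3 therefore gives

$$\sum_c\max_kD_h(c,k,\phi_k)\le\int_0^H\sum_c\max_kD_h\big(c,k,\mathbf 1\{\phi_k>b\}\big)\,db\le3BH^2N\ell.\tag{9}$$

Consider a late visit $(k,h)$, with $c=c_h^k$. We have $\bar P_h^k\phi_k\le\bar P_h^kf_k$. Lemma 1 and $\gamma L_{h+1}\le L$ give $\bar P_h^kf_k(c)\le P_hf_k(z_h^k)+4L\lambda$. As $q\le2$,

$$\begin{aligned}\hat P_h^kf_k(c)&\le4L\lambda+q\bar P_h^k\phi_k(c)+\frac{D_h(c,k,\phi_k)}{\kappa_h^k(c)}\\&\le qP_hf_k(z_h^k)+12L\lambda+\frac{\max_jD_h(c,j,\phi_j)}{\kappa_h^k(c)}.\end{aligned}$$

Each maximum is nonnegative, because $j=1$ gives zero. Sum over late visits, group the last terms by anchor, and apply Lemma 6 and (9). ∎

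## C PROOF OF THEOREM 1

Define the overestimates and the gaps

$$f_h^k=(V_h^k-V_h^*)_+,\qquad g_h^k=V_h^*(x_h^k)-Q_h^*(z_h^k).$$

Both lie in $[0,H]$. The function $f_h^k$ is $2L_h$-Lipschitz, nonincreasing in $k$, and determined before episode $k$. Let $\mathbb E_k$ denote expectation given the history up to $x_1^k$. Telescoping the Bellman equation gives

$$V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)=\mathbb E_k\sum_hg_h^k\le H.\tag{10}$$

**Step 1: total variance.** Let $W_h=V_h^*-\min V_h^*\in[0,\Phi]$. Rewards are nonnegative, so $\min V_h^*\ge\min V_{h+1}^*$. It follows that $W_h(x_h^k)-P_hW_{h+1}(z_h^k)\le g_h^k+1$. Using $W_{H+1}=0$ and (10),

$$\begin{aligned}\mathbb E_k\sum_hv_h(z_h^k)&=\mathbb E_k\sum_h\big[W_{h+1}(x_{h+1}^k)^2-(P_hW_{h+1}(z_h^k))^2\big]\\&\le\mathbb E_k\sum_h\big[W_h(x_h^k)^2-(P_hW_{h+1}(z_h^k))^2\big]\\&\le2\Phi\,\mathbb E_k\sum_h(g_h^k+1)\le4\Phi H.\end{aligned}$$

**Step 2: the good event.** Put $F_h=\sum_kf_h^k(x_h^k)$ and $\Gamma_h=\sum_kg_h^k$. Applying Lemma 5 across episodes, with $u=\ell$, gives

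$$\sum_{k,h}v_h(z_h^k)\le8\Phi T+H^3\ell,\tag{11}$$

$$\mathrm{Reg}\le2\sum_h\Gamma_h+2H^2\ell,\tag{12}$$

$$\sum_kP_hf_{h+1}^k(z_h^k)\le qF_{h+1}+2H^2\ell\quad\text{for all }h.\tag{13}$$

Here (11) uses part (a) with $(M,\theta)=(H^3,1)$. Inequalities (12) and (13) use part (b) with $(H^2,1)$ and $(H,1/H)$ respectively. Their total failure probability is at most $(H+2)e^{-\ell}\le\delta/2$. From now on, we work on the event where they and Lemmas 2 and 3 all hold. It has probability at least $1-\delta$.

**Step 3: optimism.** Suppose that $V_{h+1}^k\ge V_{h+1}^*$. Take an anchor with $\kappa>0$, and write $\hat f=\hat P_h^kf_{h+1}^k(c)$. With $Y$ and $s$ as in Lemma 2,

$$\big|\hat\sigma[R+V_{h+1}^k(x^+)]-\hat\sigma[Y]\big|\le\hat\sigma[f_{h+1}^k(x^+)]\le\sqrt{H\hat f}.\tag{14}$$

Combining (2), (4) and (14) gives

$$U_h^k(c)-Q_h^*(c)\ge\hat f-6s\sqrt{H\hat f}+9Hs^2=\Big(\sqrt{\hat f}-3s\sqrt H\Big)^2\ge0.$$

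Since $Q_h^*$ is $L_h$-Lipschitz, $U_h^k(c)+L_h\rho(\cdot,c)\ge Q_h^*$. By induction in the order of the updates, both learners satisfy $Q_h^k\ge Q_h^*$ for all $k,h$.

**Step 4: one visit.** Take a late visit, with $c=c_h^k$ and $z=z_h^k$. The other direction of (4) and (14) gives

$$U_h^k(c)-Q_h^*(c)\le\hat f+4L\lambda+12\hat\sigma[Y]s+6s\sqrt{H\hat f}+81Hs^2.$$

Now use (5) and $6s\sqrt{H\hat f}\le\hat f/H+9H^2s^2$. This yields

$$U_h^k(c)-Q_h^*(c)\le q\hat f+28L\lambda+b_h^k,\qquad b_h^k:=24s\sqrt{1+v_h(z)}+198H^2s^2.$$

For every visit, set $\Delta_h^k=0$ for the regular learner and $\Delta_h^k=Q_h^k(c_h^k)-Q_h^{k+1}(c_h^k)$ for the localized one. In both cases $Q_h^k(c)\le U_h^k(c)+\Delta_h^k$. At each anchor, $Q_h^k$ is nonincreasing in $k$ and lies in $[0,H]$. Hence $\Delta_h^k\ge0$ and $\sum_k\Delta_h^k\le HN$.

By optimism, the greedy choice of action and Lemma 1,

$$f_h^k(x_h^k)+g_h^k=Q_h^k(z)-Q_h^*(z)\le q\hat P_h^kf_{h+1}^k(c)+30L\lambda+b_h^k+\Delta_h^k.\tag{15}$$

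At an early visit, we bound the left side by $H$.

**Step 5: summation.** Let $n_h$ be the number of early visits at step $h$. Sum over episodes, apply Lemma 4 to $(f_{h+1}^k)_k$, and then apply (13). For an absolute constant $C'$, we obtain

$$F_h+\Gamma_h\le q^3F_{h+1}+\mathcal E_h,\qquad\mathcal E_h=C'\big(KL\lambda+BH^2N\ell^2\big)+Hn_h+\sum_{k:(k,h)\text{ late}}b_h^k.$$

Multiply by $q^{3(h-1)}\in[1,e^3]$ and sum over $h$. Since $F_{H+1}=0$ and $F_1\ge0$,

$$\sum_h\Gamma_h\le e^3\sum_h\mathcal E_h.$$

Lemma 6 gives $\sum_hn_h\le2HN$ and $\sum_{\text{late}}s^2\le4JN\ell^2$. By the Cauchy-Schwarz inequality and (11),

$$\sum_{\text{late}}b_h^k\le48\ell\sqrt{JN(9\Phi T+H^3\ell)}+792H^2JN\ell^2.$$

As $J\le H$, this is $O(\ell\sqrt{JN\Phi T}+H^3N\ell^2)$. Substituting into (12) completes the proof. ∎

## D PROOF OF THEOREM 2

**Construction.** Let

$$m=\big\lceil2(\alpha^2GT/J)^{1/(d+2)}\big\rceil,\qquad\varepsilon=\frac\alpha{4m}.$$

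The condition on $T$ gives $m\ge2\alpha G$, so $\varepsilon\le1/(4G)$.

Let $\mathcal Y_0=\{1/m,\dots,1\}^{d_X}$. Let $\mathcal A_0=\{1/m,\dots,1\}^{d_A}$, or $\mathcal A_0=\{0,1\}$ if $d_A=0$. Their sizes $S$ and $A$ satisfy $A\ge2$ and $SA\ge m^d$. For each pool $I$ and each $y_0\in\mathcal Y_0$, choose a hidden action $\vartheta_{I,y_0}\in\mathcal A_0$. Define

$$\psi_h(y,a)=\frac\alpha2\max_{y_0\in\mathcal Y_0}\Big(\frac1{2m}-\|y-y_0\|_\infty-\rho_A(a,\vartheta_{I(h),y_0})\Big)_+.$$

This function is $(\alpha/2)$-Lipschitz and takes values in $[0,\varepsilon]$. At $y\in\mathcal Y_0$, it equals $\varepsilon$ at the hidden action and vanishes at distance at least $1/(2m)$ from that action.

At every step, including the first, the coordinate $y$ is drawn uniformly from $\mathcal Y_0$, independently of the past and of the new flag $u$. Episodes start with $u=0$.

*Case $\gamma\ge1/2$.* The reward is $u$, which is $\alpha$-Lipschitz. The next flag is Bernoulli with parameter

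$$p_h(y,u,a)=\frac1{2G}+\Big(1-\frac1G\Big)u+\psi_h(y,a).$$

Two transition laws are at $W_1$-distance at most $|p-p'|/\alpha$. Since $G(1-\gamma)\le1$, we have $\max\{1-1/G,1/2\}\le\gamma$. So Assumption 1 holds.

By backward induction, $V_h^*(y,u)$ is $G_hu$ plus a function of $y$, where $G_{H+1}=0$ and $G_h=1+(1-1/G)G_{h+1}$. The gap of action $a$ at $y\in\mathcal Y_0$ is therefore $G_{h+1}(\varepsilon-\psi_h(y,a))$. For $h\le H/2$, using $G\le H$,

$$G_{h+1}=G\big(1-(1-1/G)^{H-h}\big)\ge G(1-e^{-1/2})\ge G/3.$$

*Case $\gamma<1/2$.* The next flag is always zero, and the reward is Bernoulli with parameter $1/2+\psi_h(y,a)$. Assumption 1 holds, the gap is $\varepsilon-\psi_h(y,a)$, and $G\le2$.

Both cases have the following two properties.

1. For $h\le H/2$, an action at distance at least $1/(2m)$ from the hidden action has gap at least $G\varepsilon/3$.
2. The hidden actions affect the outcome of a visit only through one Bernoulli variable, whose parameter lies in $[1/(4G),1-1/(4G)]$.

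By the second property and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, changing that parameter by at most $\varepsilon$ costs a Kullback-Leibler divergence of at most $8G\varepsilon^2$.

**Testing.** Draw the hidden actions independently and uniformly. Fix a visit $(k,h)$ with $h\le H/2$, and put $I=I(h)$. Let $\mathcal H$ consist of the learner's random seed, all earlier observations and the current flag. The current coordinate $y$ is uniform and independent of $\mathcal H$ and the hidden actions. The action played is a function $a(\mathcal H,y)$.

Fix $y_0\in\mathcal Y_0$ and all hidden actions other than $\vartheta_{I,y_0}$. Let $\mathbb P_b$ be the law of the whole interaction when $\vartheta_{I,y_0}=b$. Let $\mathbb P_\varnothing$ be its law when that bump is removed.

These two models differ only at visits in pool $I$ with coordinate $y_0$ and an action at distance less than $1/(2m)$ from $b$. Such sets of visits are disjoint for different $b$. The expected number of visits in pool $I$ with coordinate $y_0$ is $T/(JS)$. The chain rule therefore gives

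$$\sum_{b\in\mathcal A_0}\mathrm{KL}(\mathbb P_\varnothing\|\mathbb P_b)\le\frac{8G\varepsilon^2T}{JS}.$$

The events $\Omega_b=\{\rho_A(a(\mathcal H,y_0),b)<1/(2m)\}$ are disjoint. By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_b\mathbb P_b(\Omega_b)\le\frac1A+\sqrt{\frac{4G\varepsilon^2T}{JSA}}\le\frac12+\sqrt{\frac{\alpha^2GT}{4Jm^{d+2}}}\le\frac34.$$

Average over $y_0$ and the other hidden actions. The expected gap at this visit is then at least $G\varepsilon/12$.

There are $K\lfloor H/2\rfloor\ge T/3$ such visits, and all other gaps are nonnegative. By (10), the expected regret averaged over the hidden actions is at least

$$\frac{TG\varepsilon}{36}=\frac{\alpha GT}{144m}\ge\frac\Psi{432},$$

where we used $m\le3(\alpha^2GT/J)^{1/(d+2)}$. Some choice of hidden actions attains at least this average. ∎
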